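# The best convergence rate of the r-convex hull on standard sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compact $r$-convex set $S\subset\mathbb R^d$, $d\ge2$, is estimated by the $r$-convex hull of $n$ independent points with a bounded density and support $S$. We prove that if $S$ is standard, then the distance in measure between $S$ and the hull is at least of order $\log n/n$, almost surely and in mean. This order is attained in every dimension, by all standard $r$-convex sets carved out by finitely many balls of radius $r$, provided that the density is also bounded below on $S$. For $d\ge3$ it is faster than the rate of the convex hull of a uniform sample from any convex body. Without standardness, we show that the rate $1/n$ is still impossible.

**Résumé**

Soit $S\subset\mathbb R^d$, $d\ge2$, le support compact et $r$-convexe d'une densité bornée. Si $S$ est standard, le volume manqué par l'enveloppe $r$-convexe de $n$ observations indépendantes est au moins d'ordre $\log n/n$. Cet ordre est atteint en toute dimension par les ensembles standard et $r$-convexes découpés par un nombre fini de boules de rayon $r$, si la densité est aussi minorée sur $S$ par une constante positive. Même si $S$ n'est pas standard, la vitesse $1/n$ est impossible.

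## 1. Introduction

Suppose that a compact set $S\subset\mathbb R^d$ has to be recovered from a random sample with support $S$. If the complement of $S$ is a union of open balls of radius $r$, then $S$ is called $r$-convex, and the usual estimator is the $r$-convex hull of the sample.

Rodríguez-Casal [11] proved that the Hausdorff error of this estimator is almost surely $O((\log n/n)^{1/d})$ under standardness, a condition which rules out cusps. For smooth $S$ and a density bounded below he obtained $O((\log n/n)^{2/(d+1)})$, both in Hausdorff distance and in measure. These orders agree with those of Dümbgen and Walther [6] for the convex hull. For smooth $S$ the expected distance in measure was later shown to be $O(n^{-2/(d+1)})$; see Pateiro-López and Rodríguez-Casal [10] for $d=2$, and Arias-Castro, Pateiro-López and Rodríguez-Casal [1] for general $d$. In [10] this order is shown to be exact for some smooth sets. The same quantity controls the risk of several volume estimators [1,2].

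We ask how far these bounds on the distance in measure can be improved by *any* further assumption on the shape of $S$. For the convex hull of a uniform sample the answer is due to Bárány and Larman [4]. The expected missed volume is at least of order $(\log n)^{d-1}/n$ for every convex body, and polytopes attain this order (see also Bárány and Buchta [3]). We know of no counterpart for the $r$-convex hull. The agreement between the known rates suggests that the answer should be the same.

It is not the same when $d\ge 3$. For densities bounded above and below, the best rate over standard $r$-convex sets is $\log n/n$, whatever the dimension. No standard set is estimated faster, and every standard $r$-convex set carved out by finitely many balls of radius $r$ is estimated at exactly this rate. For those sets the hull has on average only of order $\log n$ extreme points.

The situation also differs from that of the hull defined by *intersecting* balls of radius $r$. That hull misses an expected area of order $1/n$ in a disc of radius $r$ (Fodor, Kevei and Vígh [8]). We show that, with a bounded density, the $r$-convex hull reaches this rate on no compact $r$-convex support, standard or not.

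Section 2 introduces the sets under study and Section 3 the estimator. The results are stated in Section 4 and proved in Section 5.

## 2. Notation and preliminary results

Throughout, $d\ge2$ and $\mu$ is Lebesgue measure. We write $B(x,\epsilon)$ and $\mathring B(x,\epsilon)$ for closed and open balls, $B(S,\epsilon)=\{x: d(x,S)\le\epsilon\}$ and $d_\mu(S,T)=\mu(S\triangle T)$. The letters $C$ and $\kappa$ denote positive constants which may change from line to line. They may depend on $S$, $r$ and the density, but not on $n$.

The $r$-convex hull $C_r(A)$ is the complement of the union of all open balls of radius $r$ which miss $A$. The set $A$ is *$r$-convex* if $A=C_r(A)$. A compact set $S$ is *standard* if $\mu(S\cap B(x,\epsilon))\ge\kappa\epsilon^d$ for all $x\in S$ and $0<\epsilon\le1$. For a bounded density this follows from the standardness assumption of [11], and it holds for all the smooth sets considered there.

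**Definition 1.** A nonempty compact $r$-convex set $S$ is an *$r$-polytope* if it is the closure of its interior and there are $\delta_0>0$ and distinct points $c_1,\dots,c_m$ such that
$$S=B(S,\delta_0)\setminus\bigcup_{i=1}^m\mathring B(c_i,r).$$

The facets of an $r$-polytope are concave. We assume neither connectedness nor general position, and cusps are allowed. The related $r$-convex hulls of the vertices of a simplex are studied by Longinetti, Manselli and Venturi [9].

Put $\varphi_y(x)=\|x-y\|^2-1$, so that $\mathring B(y,1)=\{\varphi_y<0\}$. We will use the identity
$$\varphi_y((1-\tau)x+\tau w)=(1-\tau)\varphi_y(x)+\tau\varphi_y(w)-\tau(1-\tau)\|x-w\|^2. \tag{1}$$

**Example 1.** Let $a=1/d$ and let $e_1,\dots,e_d$ be the canonical basis. Obtain $Q$ from the cube $[-a,a]^d$ by removing the $2d$ open unit balls with centers $\pm(1+a/2)e_i$. Then $Q$ is $1$-convex, being an intersection of $1$-convex sets. The balls cover the boundary of the cube, since $(1-a/2)^2+(d-1)a^2<1$. Hence $Q$ has the representation in Definition 1.

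For each center $c$ and each $x$ in the cube, $\varphi_c(0)=a+a^2/4>a\ge\|x\|^2$. So $\varphi_c(w)\ge\|x-w\|^2$ for all $w$ in a fixed ball $B(0,\epsilon)$. By (1), $Q$ contains the convex hull of $B(0,\epsilon)\cup\{x\}$ for every $x\in Q$. It follows that $Q$ is standard and is the closure of its interior. Thus $rQ$ is a standard $r$-polytope, in every dimension.

## 3. The estimator

Let $X_1,X_2,\dots$ be independent with common distribution $P_X$, density $f$ and compact $r$-convex support $S$. Put $\mathcal X_n=\{X_1,\dots,X_n\}$. Since $C_r(\mathcal X_n)\subset S$, the error
$$\Delta_n:=d_\mu(S,C_r(\mathcal X_n))=\mu(S\setminus C_r(\mathcal X_n))$$
is the volume of the part of $S$ covered by open $r$-balls without sample points. It is nonincreasing in $n$.

Call a sample point *extreme* if it lies outside the $r$-convex hull of the others, and let $N_n$ be the number of extreme points. The exchangeability argument of Efron [7] gives
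$$E N_n=n\,E\,P_X\big(S\setminus C_r(\mathcal X_{n-1})\big). \tag{2}$$

## 4. Main results

We begin with the lower bound. It applies to each individual support, and not only to the worst one in a class.

**Theorem 1.** *Let $S$ be compact, $r$-convex and standard, and let $f$ be bounded. There is $\kappa>0$ such that, for all large $n$,*
$$P\Big(\Delta_n<\kappa\frac{\log n}{n}\Big)\le 2n^{-1/32}.$$
*Moreover, $\liminf_n n\Delta_n/\log n\ge\kappa/2$ with probability one.*

The next result shows that this order is attained.

**Theorem 2.** *Let $S$ be an $r$-polytope, and let $f$ be bounded below on $S$ by a positive constant. There is $C$ such that, for all $n\ge2$ and $\tau\ge0$,*
$$P\Big(\Delta_n>C\,\frac{\log n+\tau}{n}\Big)\le e^{-\tau}.$$
*In particular, $\Delta_n=O(\log n/n)$ with probability one and in mean.*

Together with (2), these theorems give the following. Example 1 shows that it is not vacuous in any dimension.

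**Corollary 1.** *Let $S$ be a standard $r$-polytope, and let $f$ lie between two positive constants on $S$. Then $\Delta_n$ has exact order $\log n/n$, with probability one and in mean, and $EN_n$ has exact order $\log n$.*

**Remark 1.** In Theorem 2 the estimator must use the radius of the facets. A ball of fixed radius $r'<r$, pushed a depth $h$ into a facet, cuts from $S$ a lens of diameter $O(\sqrt h)$ and volume of order $h^{(d+1)/2}$. For $h=n^{-2/(d+1)}$ there are of order $n^{(d-1)/(d+1)}$ disjoint lenses. If $f$ is bounded, each misses the sample with probability bounded away from zero. Hence $E\,d_\mu(S,C_{r'}(\mathcal X_n))\ge\kappa n^{-2/(d+1)}$.

Finally we drop standardness.

**Theorem 3.** *Let $S$ be any compact $r$-convex support, and let $f$ be bounded. Then $n\Delta_n\to\infty$ in probability.*

**Remark 2.** The proof of Theorem 1 uses standardness at a single point, where $S$ touches an enclosing sphere. We do not know whether the bound $\log n/n$ holds for every support in Theorem 3.

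## 5. Proofs

By scaling, we take $r=1$.

**Proof.** (Theorem 1) As in [4], we look for many nearly disjoint caps of volume about $1/n$. The difficulty is that a unit ball which enters $S$ at one place may also cut a large piece from it elsewhere. We avoid this by combining the balls which miss $S$ with a sphere which encloses it. Lemmas 1 and 2 and Proposition 1 do not use standardness.

Choose $o$ with $d(o,S)\ge1$, let $p$ be a point of $S$ farthest from $o$, and place the origin at $2o-p$. Then $\rho:=\|p\|\ge2$ and $S\subset B(p/2,\rho/2)$, that is, $\|x\|^2\le\langle x,p\rangle$ on $S$. With $\psi(x)=\rho^2-\|x\|^2$ this gives
$$\|x-p\|^2\le\psi(x),\qquad x\in S. \tag{3}$$
Define
$$\mathcal Y=\{y: d(y,S)\ge1,\ \|y\|\ge\rho\},\qquad \zeta(x)=\min_{y\in\mathcal Y}\varphi_y(x).$$
The function $\zeta$ is continuous, and it is nonnegative on $S$. For $s,h>0$ put
$$W(s,h)=\Big\{x\in S:\frac{\psi(x)}s+\frac{\zeta(x)}h<1\Big\},\qquad M(s,h)=\mu\{x\in S:\psi(x)<s,\ \zeta(x)<h\},$$
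$$V(s)=\mu\{x\in S:\psi(x)<s\},\qquad A(s)=V(s)/s.$$
The function $A$ is continuous. It is positive because $p$ belongs to the support of $P_X$.

**Lemma 1.** *Let $0<h<s$. If $W(s,h)$ contains no sample point, then it is disjoint from $C_1(\mathcal X_n)$. Moreover, $h\mapsto\mu(W(s,h))$ is continuous on $(0,s)$ and tends to $0$ as $h\to0$.*

**Proof.** Let $0\le h<s$, $\lambda=h/s$ and $y\in\mathcal Y$. Completing the square shows that $U_y=\{\varphi_y+\lambda\psi<h\}$ is an open ball whose radius $R$ satisfies
$$(1-\lambda)R^2=1+h+\lambda\Big(\frac{\|y\|^2}{1-\lambda}-\rho^2\Big)\ge1.$$
So $U_y$ is a union of open unit balls. For $h>0$ we have $W(s,h)=S\cap\bigcup_{y\in\mathcal Y}U_y$, which proves the first statement.

Each point of the level set $\{\zeta+\lambda\psi=h\}$ lies on the boundary of some $U_y$, and $U_y$ misses that level set. Hence the level set has no Lebesgue density points and is null. This holds for all $0\le h<s$, and the second statement follows. $\square$

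**Lemma 2.** *Let $0<s\le1/16$. Then*
$$M(s,h)\ge\kappa hA(s)\quad(0<h\le s),\qquad M(s,h)\le Ch\sqrt s\quad(h>0).$$
*In particular, $A(s)\le C\sqrt s$.*

**Proof.** Let $E$ be the intersection of $S\cap\{\psi<s\}$ with a ray from the origin. Its length $\ell$ is at most $s$. For $x\in E$, let $q=q(x)$ be the outer end of the connected component of $E$ containing $x$.

There are $\epsilon_k\downarrow0$ with $(1+\epsilon_k)q\notin S$. By $1$-convexity there are $y_k$ with $d(y_k,S)\ge1$ and $\varphi_{y_k}((1+\epsilon_k)q)<0\le\varphi_{y_k}(q)$. This forces $\langle q,y_k-q\rangle>0$. A limit point $y$ of $(y_k)$ therefore satisfies $d(y,S)\ge1$, $\|y-q\|=1$ and $\|y\|^2\ge\|q\|^2+1\ge\rho^2$. So $y\in\mathcal Y$, and $\zeta(x)<h$ whenever $\|x-q(x)\|<h/3$.

Either some component of $E$ has length at least $h/3$, or the last inequality holds on all of $E$. Thus $E\cap\{\zeta<h\}$ has length at least $\min(h/3,\ell)\ge h\ell/(3s)$. We integrate in polar coordinates. Since $\rho/2\le\|x\|\le\rho$ on $E$, we obtain the first bound.

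For the second bound, note that $\|y-p\|\ge1$ on $\mathcal Y$. So $\mathcal Y$ splits into finitely many parts $\mathcal Y_\alpha$, with unit vectors $u_\alpha$ such that $\langle u_\alpha,p-y\rangle\ge3/4$ on $\mathcal Y_\alpha$. Inside $B(p,1/4)$, the function $\zeta_\alpha=\inf_{y\in\mathcal Y_\alpha}\varphi_y$ increases at least at unit rate in the direction $u_\alpha$. By Fubini's theorem,
$$\mu\{x\in B(p,\sqrt s):0\le\zeta_\alpha(x)<h\}\le Chs^{(d-1)/2}\le Ch\sqrt s.$$
Summing over $\alpha$ and using (3) gives the result. $\square$

Standardness makes the first bound of Lemma 2 sharp.

**Lemma 3.** *If $S$ is standard, there is $s_0\in(0,1/16]$ such that, for $0<h\le s\le s_0$,*
$$V(2s)\le CV(s),\qquad M(s,h)\le ChA(s).$$

**Proof.** Let $\mathcal N$ be the nonempty compact set of unit vectors $\nu$ with $d(p+\nu,S)\ge1$. For these vectors, $2\langle x-p,\nu\rangle\le\|x-p\|^2$ on $S$. Suppose that $\sum_j\lambda_j\nu_j=0$ for finitely many $\nu_j\in\mathcal N$ and $\lambda_j>0$. Then $|\langle x-p,\nu_1\rangle|\le C\|x-p\|^2$ on $S$. Hence $\mu(S\cap B(p,\epsilon))=O(\epsilon^{d+1})$, contrary to standardness.

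So $0$ is not in the convex hull of $\mathcal N$, and there is a vector $u$ with $\langle u,\nu\rangle\le-2$ on $\mathcal N$. Put
$$\mathcal Y'=\{y: d(y,S)\ge1,\ \|y-p\|<1+\delta\}.$$
By compactness, if $\delta>0$ is small then $\langle u,x-y\rangle\ge1$ for all $y\in\mathcal Y'$ and $x\in B(p,\delta)$. Consequently
$$\varphi_y(x+tu)\ge\varphi_y(x)+2t,\qquad y\in\mathcal Y',\ x\in B(p,\delta),\ t\ge0. \tag{4}$$
By $1$-convexity, a point of $B(p,\delta)$ lies in $S$ if and only if every $\varphi_y$, $y\in\mathcal Y'$, is nonnegative at it. Also $\psi(x+tu)\le\psi(x)+Lt$ for $\|x\|\le\rho$, where $L=2\rho\|u\|$. By (3), all the points considered below lie in $B(p,\delta)$ when $s$ is small.

Let $\tau=1/(4+L)$. For $x\in S$ with $\psi(x)<2s$, put $x'=p+\tau(x-p)$. By (1) and (3), $\varphi_y(x')\ge-2\tau s$ for $y\in\mathcal Y'$, and $\psi(x')<4\tau s$. By (4), the point $x'+\tau su$ belongs to $S\cap\{\psi<s\}$. The map $x\mapsto x'+\tau su$ is a homothety of ratio $\tau$, so $V(s)\ge\tau^dV(2s)$.

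Now let $E=\{x\in S:\psi(x)<s,\ \zeta(x)<h\}$. By (4), the translates $E+jhu$, for integers $0\le j\le s/h$, lie in $S\cap\{\psi<(1+L)s\}$. We claim that they are disjoint. Otherwise $x$ and $x+jhu$ both lie in $E$ for some $x$ and some $j\ge1$. Then $\varphi_y(x+jhu)<h$ for some $y\in\mathcal Y$. For small $s$ this $y$ belongs to $\mathcal Y'$, and (4) gives $\varphi_y(x+jhu)\ge2h$, a contradiction. Therefore
$$(s/h)M(s,h)\le V((1+L)s)\le CV(s). \qquad\square$$

The next proposition turns nearly disjoint caps into a lower bound. Let $b$ be an upper bound for $f$.

**Proposition 1.** *Let $\alpha,\beta>0$ and $t=1/(24b\beta n)$. Suppose that the sets $W_j=W(s_j,h_j)$, $1\le j\le J$, with $h_j<s_j$, satisfy*
$$\mu(W_j)\ge\alpha t,\qquad\mu(W_j\cap W_k)\le\beta t\,4^{-|j-k|},\qquad 1\le j,k\le J.$$
*Then $P\big(\Delta_n<\alpha^2Jt/(8\beta)\big)\le2^{-J/4}$.*

**Proof.** Let $\chi(x)$ be the number of sets $W_j$ containing $x$. If the first of them has index $j$ and the last has index $k$, then $\chi(x)\le k-j+1$. Hence
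$$E\,2^{\chi(X_1)}\le1+\sum_{j\le k}2^{k-j+1}\,b\beta t\,4^{j-k}\le1+\frac J{6n}.$$
By Markov's inequality,
$$P\Big(\sum_{l\le n}\chi(X_l)\ge J/2\Big)\le2^{-J/2}e^{J/6}\le2^{-J/4}.$$
Outside this event at least $J/2$ of the sets $W_j$ contain no sample point. By Lemma 1 their union lies in $S\setminus C_1(\mathcal X_n)$. By the Cauchy–Schwarz inequality its measure is at least
$$\frac{(\alpha tJ/2)^2}{\sum_{j,k}\mu(W_j\cap W_k)}\ge\frac{(\alpha tJ/2)^2}{2\beta tJ}=\frac{\alpha^2Jt}{8\beta}.\qquad\square$$

We can now prove Theorem 1. Since $A$ is continuous and $A(s)\le C\sqrt s$, there are $s_j\in(0,s_0)$ with $A(s_j)=4^{-j}A(s_0)$, $j\ge1$. They satisfy $s_j\ge\kappa4^{-2j}$, and so $V(s_j)\ge\kappa4^{-3j}$.

Let $J=\lfloor\frac14\log_4n\rfloor$. Let $\beta$ be the constant in the second bound of Lemma 3, take $t$ as in Proposition 1, and put $h_j=t/A(s_j)$. For large $n$ and all $j\le J$ we have $V(s_j)\ge\kappa n^{-3/4}>t$, that is, $h_j<s_j$. Lemmas 2 and 3 give
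$$\mu(W_j)\ge M(s_j/2,h_j/2)\ge\kappa h_jA(s_j/2)\ge\alpha t,$$
with $\alpha>0$ independent of $j$ and $n$. For $j\le k\le J$ we have $h_j\le h_k<s_k$, and so
$$\mu(W_j\cap W_k)\le M(s_k,h_j)\le\beta h_jA(s_k)=\beta t\,4^{j-k}.$$
Proposition 1 gives the first assertion, because $2^{-J/4}\le2n^{-1/32}$. The second follows from the Borel–Cantelli lemma along $n=2^k$ and the monotonicity of $\Delta_n$. $\square$

**Proof.** (Theorem 2) Write $\varphi_i=\varphi_{c_i}$. We first explain informally why the higher powers of $\log n$ disappear. For a convex polytope they come from halfspaces which nearly support a whole chain of faces. Unit balls cannot do this. Suppose that $p$ lies on the spheres with centers $c_1$ and $c_2$, and that $y-p=\lambda_1(c_1-p)+\lambda_2(c_2-p)$ is a unit vector with $\lambda_1,\lambda_2>0$. Then $\lambda_1+\lambda_2>1$ and
$$\varphi_y(x)=\lambda_1\varphi_1(x)+\lambda_2\varphi_2(x)-(\lambda_1+\lambda_2-1)\|x-p\|^2.$$
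So $\mathring B(y,1)$ contains every other point common to the two spheres, and it cannot support the corresponding edge. (This is an instance of the difference between $r$-convexity and positive reach, for which see Cuevas, Fraiman and Pateiro-López [5].) Only vertices and facets remain, and each incident pair costs at most one logarithm.

We turn to the proof. For $p\in S$ let $I(p)=\{i:\varphi_i(p)=0\}$. The vectors $\nu_i=c_i-p$, $i\in I(p)$, are distinct unit vectors. Put
$$\Pi_p=\{w:\langle w,\nu_i\rangle\le\tfrac12,\ i\in I(p)\},\qquad T_p=\{u:\langle u,\nu_i\rangle\le0,\ i\in I(p)\}.$$
The inversion $\iota_p(w)=p+w/\|w\|^2$ satisfies
$$\varphi_{p+\nu}(\iota_p(w))=\frac{1-2\langle w,\nu\rangle}{\|w\|^2},\qquad\|\nu\|=1. \tag{5}$$
We will use three facts.

(F1) For $\|w\|$ large, $\iota_p(w)\in S$ if and only if $w\in\Pi_p$. This follows from (5), since $S$ coincides near $p$ with $\{\varphi_i\ge0,\ i\in I(p)\}$.

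(F2) Every limit of vectors $(x-p)/\|x-p\|$, with $x\in S$ and $x\to p$, lies in $T_p$, because $2\langle x-p,\nu_i\rangle\le\|x-p\|^2$. Hence $T_p\ne\{0\}$. Also, if a linear form $\ell$ is positive on $T_p\setminus\{0\}$, then there is $\eta>0$ with $\ell(x-p)\ge\eta\|x-p\|$ for all $x\in S$ near $p$.

(F3) Call $p$ a *vertex* if $T_p$ contains no line, that is, if the $\nu_i$ span $\mathbb R^d$. There are finitely many vertices, because $d$ spheres with affinely independent centers have at most two common points.

Call $(D,g)$ a *patch* if $D$ is an open ball with rational center and radius, $g\in\{0,\varphi_1,\dots,\varphi_m\}$, and
$$\inf_{0<h\le1}h^{-1}\mu\{w\in S\cap D:g(w)\le h\}>0.$$
We enumerate the patches in a sequence and put $z=\min_i\varphi_i$. The following proposition is the main step. In the terminology of [10], it provides an unavoidable family.

**Proposition 2.** *For every $\delta>0$ there are $\gamma\in(0,1]$ and an integer $N$ with the following property. If $x\in S\cap\mathring B(y,1)$, then $\mathring B(y,1)$ contains at least one of the following sets:*

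(A) *$\{w\in S\cap D: g(w)\le\gamma z(x)\}$, where $(D,g)$ is one of the first $N$ patches;*

(B) *$\{w\in S:\|w-p\|\le\gamma\|x-p\|,\ \varphi_i(w)\le\gamma\varphi_i(x)\}$, where $p$ is a vertex with $\|x-p\|\le\delta$ and $i\in I(p)$.*

**Proof.** Otherwise, for each $k$ there is a counterexample $(x_k,y_k)$ with $\gamma=1/k$ and $N=k$. Passing to a subsequence, assume that $x_k\to p\in S$ and $y_k\to y$. We reach a contradiction by showing that, along a subsequence, (A) or (B) holds for large $k$ with a fixed $\gamma$ and a fixed patch or vertex.

*Case 1: $\mathring B(y,1)$ meets $S$.* Since $S$ is the closure of its interior, there is a rational ball $D\subset S$ which lies in $\mathring B(y_k,1)$ for large $k$. So (A) holds with the patch $(D,0)$.

In the remaining cases $\mathring B(y,1)$ misses $S$, and hence $\|y-p\|=1$.

*Case 2: $y$ is none of the $c_i$.* Let $\nu=y-p$. Since $\langle\nu,\nu_i\rangle<1$ for $i\in I(p)$, the point $w_0=(\frac12+\epsilon)\nu$ lies in $\Pi_p$ for some $\epsilon>0$. Let $u\in T_p\setminus\{0\}$. By (F1), $\iota_p(w_0+tu)\in S$ for large $t$. Then (5) gives $\langle w_0+tu,\nu\rangle\le\frac12$, and so $\langle u,\nu\rangle<0$. In particular $p$ is a vertex.

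By (F2) there is $\eta\in(0,1)$ such that, for large $k$ and all $x\in S$ in a fixed neighborhood of $p$, the difference
$$\varphi_{y_k}(x)-\varphi_{y_k}(p)=\|x-p\|^2-2\langle x-p,y_k-p\rangle$$
lies between $\eta\|x-p\|$ and $3\|x-p\|$. Thus $\varphi_{y_k}(w)\le\varphi_{y_k}(x_k)<0$ for every $w\in S$ with $\|w-p\|\le\frac\eta3\|x_k-p\|$. So (B) holds.

*Case 3: $y=c_i$.* Then $i\in I(p)$. Since $\mathring B(y_k,1)$ meets $S$, we can write $y_k=c_i+\theta_ke_k$ with $\theta_k>0$, $\theta_k\to0$ and $\|e_k\|=1$. We may assume that $e_k\to e$. We have
$$\varphi_{y_k}(x)=\varphi_i(x)-2\theta_k\langle x-c_i,e_k\rangle+\theta_k^2. \tag{6}$$
From $\varphi_{y_k}(x_k)<0\le\varphi_i(x_k)$ we obtain
$$\langle p-c_i,e\rangle\ge0,\qquad z(x_k)\le\varphi_i(x_k)\le3\theta_k\ \text{ for large }k. \tag{7}$$

Suppose first that some $q\in S$ has $I(q)=\{i\}$ and $\langle q-c_i,e\rangle>0$. Choose a rational ball $D\ni q$ on which $\langle w-c_i,e\rangle\ge\eta>0$. Near $q$ the set $S$ coincides with $\{\varphi_i\ge0\}$, so $(D,\varphi_i)$ is a patch. By (6), $\varphi_{y_k}<\varphi_i-\eta\theta_k$ on $D$ for large $k$. By (7), (A) holds with $\gamma=\eta/3$.

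Suppose now that there is no such $q$. We claim that
$$\langle u,e\rangle<0\quad\text{for all }u\in T_p\setminus\{0\}\text{ with }\langle u,\nu_i\rangle=0. \tag{8}$$
Take such a $u$ and a small vector $v\perp\nu_i$, and put $w_t=\nu_i/2+v+tu$ for $t>0$. Then $\langle w_t,\nu_i\rangle=\frac12$, while $\langle w_t,\nu_j\rangle<\frac12$ for the other $j\in I(p)$. So for large $t$ the point $q_t=\iota_p(w_t)$ lies in $S$ and has $I(q_t)=\{i\}$. Therefore
$$\langle q_t-c_i,e\rangle=\langle p-c_i,e\rangle+\frac{\langle w_t,e\rangle}{\|w_t\|^2}\le0.$$
Letting $t\to\infty$ and using (7), we find that $e\perp\nu_i$. We may thus take $v=\epsilon e$ with $\epsilon>0$ small. The last display then gives $\epsilon+t\langle u,e\rangle\le0$, which proves (8).

A line in $T_p$ would be orthogonal to $\nu_i$, so (8) shows that $p$ is a vertex. By (8) and compactness of the set of unit vectors in $T_p$, the form $u\mapsto-2\Lambda\langle u,\nu_i\rangle-\langle u,e\rangle$ is positive on $T_p\setminus\{0\}$ for some large $\Lambda$. We apply (F2) and use $\varphi_i(x)\ge-2\langle x-p,\nu_i\rangle$. This gives $\eta>0$ such that
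$$\Lambda\varphi_i(x)-\langle x-p,e_k\rangle\ge\eta\|x-p\|$$
for large $k$ and all $x\in S$ in a fixed neighborhood of $p$.

By (6), $\varphi_{y_k}(x)-\varphi_{y_k}(p)=\varphi_i(x)-2\theta_k\langle x-p,e_k\rangle$. Once $2\Lambda\theta_k\le\frac12$, it follows for the same $x$ that
$$\tfrac12\varphi_i(x)+2\eta\theta_k\|x-p\|\le\varphi_{y_k}(x)-\varphi_{y_k}(p)\le\varphi_i(x)+2\theta_k\|x-p\|.$$
Take $\gamma=\min(\frac12,\eta)$. The upper bound at $w$ and the lower bound at $x_k$ give $\varphi_{y_k}(w)\le\varphi_{y_k}(x_k)<0$ for every $w$ in the set (B) associated with $x_k$. So (B) holds. $\square$

Next we show that shrinking by the factor $\gamma$ in (B) costs only a constant factor in volume, even at a cusp.

**Lemma 4.** *There is $\delta\in(0,1]$ with the following property. For each $\gamma\in(0,1]$ there are $K\ge2+2/\gamma$ and $C$ such that, for every vertex $p$, $i\in I(p)$, $0<s\le\delta$ and $h\in[0,\infty]$,*
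$$\mu\{x\in S: s/2<\|x-p\|\le s,\ \gamma\varphi_i(x)<h\}\le C\mu\{x\in D_p(s):\varphi_i(x)<h\},$$
*where $D_p(s)=\{x\in S: s/(K+2)\le\|x-p\|\le s/(K-2)\}$.*

**Proof.** There are finitely many pairs $(p,i)$. Take $\delta$ so small that (F1) holds at each vertex for $\|w\|\ge1/\delta$. Choose a unit vector $u\in T_p$, orthogonal to $\nu_i$ if this is possible. If it is not possible, then by (F2) we may also assume that $\varphi_i(x)\ge\eta\|x-p\|$ on $S\cap B(p,\delta)$, for some $\eta>0$.

Let $x=\iota_p(w)\in S$ with $s/2<\|x-p\|\le s$, so that $1/s\le\|w\|<2/s$. Put $w'=w+Ku/s$ and $F(x)=\iota_p(w')$. Then $w'\in\Pi_p$ and $(K-2)/s\le\|w'\|\le(K+2)/s$. Hence $F(x)\in D_p(s)$. The map $F$ is injective, and its Jacobian has modulus $(\|w\|/\|w'\|)^{2d}\ge(K+2)^{-2d}$.

If $u\perp\nu_i$, then (5) gives $\varphi_i(F(x))\le4(K-2)^{-2}\varphi_i(x)$. Otherwise
$$\varphi_i(F(x))\le3\|F(x)-p\|\le\frac{3s}{K-2}\le\frac{6\varphi_i(x)}{\eta(K-2)}.$$
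In both cases $\varphi_i(F(x))\le\gamma\varphi_i(x)$ when $K$ is large. A change of variables concludes the proof. $\square$

The last ingredient is probabilistic.

**Lemma 5.** *Let $D_1,\dots,D_J$ be Borel sets such that no point lies in more than $\omega\ge1$ of them, and let $g_1,\dots,g_J$ be nonnegative Borel functions. Put*
$$\xi_j=\min\{g_j(x):x\in\mathcal X_n\cap D_j\},\qquad Z_j=P_X\{x\in D_j:g_j(x)<\xi_j\},$$
*with $\min\emptyset=\infty$. Then, for every integer $L\ge0$,*
$$P\Big(n\sum_jZ_j\ge J+L\Big)\le(4\omega)^Je^{-L/(2\omega)}.$$

**Proof.** Put $E_{j,0}=\emptyset$. For integers $1\le k<nP_X(D_j)$, let $E_{j,k}=D_j\cap\{g_j\le h\}$, where $h$ is the smallest value for which this set has probability at least $k/n$. If $nZ_j>k$, then $E_{j,k}$ misses the sample.

On the event in the statement there are therefore integers $k_j\ge0$ with sum $L$ such that $\bigcup_jE_{j,k_j}$ misses the sample. This union has probability at least $L/(\omega n)$. So, for fixed $(k_j)$, it misses the sample with probability at most $e^{-L/\omega}$. The number of choices of $(k_j)$ is at most
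$$e^{L/(2\omega)}\Big(\sum_{k\ge0}e^{-k/(2\omega)}\Big)^J\le e^{L/(2\omega)}(4\omega)^J.\qquad\square$$

We can now prove Theorem 2. Choose $\delta$ from Lemma 4, then $\gamma$ and $N$ from Proposition 2, and then $K$ from Lemma 4. We apply Lemma 5 to the following pairs:

- $(S\cap D,g)$, for the first $N$ patches $(D,g)$;
- $(D_p(2^{-l}\delta),\varphi_i)$, for all vertices $p$, all $i\in I(p)$ and all integers $0\le l\le\log_2n$.

There are $J=O(\log n)$ pairs, and $\omega$ can be chosen independently of $n$.

Let $x\in S\setminus C_1(\mathcal X_n)$. Then $x$ lies in an open unit ball without sample points, so one of the sets in Proposition 2 misses the sample.

If this set is of type (A), then $\gamma z(x)<\xi_j$ for the corresponding pair $j$. The sets $\{0\le\varphi_i<h\}$ are spherical shells and $S$ is bounded. Hence such points $x$ occupy a volume at most $C\min(\xi_j,1)$. This is at most $CZ_j$, by the definition of a patch and the lower bound on $f$.

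If the set is of type (B), then either $\|x-p\|\le\delta/n$, or $s/2<\|x-p\|\le s$ for one of the values $s=2^{-l}\delta$. In the second case $D_p(s)\subset B(p,\gamma\|x-p\|)$, so $\gamma\varphi_i(x)<\xi_j$ for the corresponding pair $j$. By Lemma 4, such points again occupy a volume at most $CZ_j$.

Altogether,
$$\Delta_n\le Cn^{-d}+C\sum_{j=1}^JZ_j.$$
Lemma 5 with $L=\lceil2\omega(J\log(4\omega)+\tau)\rceil$ gives the tail bound. Integrating it gives the bound in mean. The choice $\tau=2\log n$ and the Borel–Cantelli lemma give the almost sure bound. $\square$

**Proof.** (Theorem 3) We return to the notation of the proof of Theorem 1. Let $s_1,s_2,\dots\in(0,1/16]$ be chosen below, fix $J$, and let $t=1/(24bn)$. By Lemma 2, $\mu(W(s_j,s_j/2))>0$. So, by Lemma 1, for large $n$ there are $h_j<s_j$ such that $W_j=W(s_j,h_j)$ has measure exactly $t$ for all $j\le J$.

Lemma 2 gives $t\ge M(s_j/2,h_j/2)\ge\kappa h_jA(s_j/2)$. For $j<k$ it also gives
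$$\mu(W_j\cap W_k)\le M(s_k,h_j)\le Ch_j\sqrt{s_k}\le C\,\frac{\sqrt{s_k}}{A(s_j/2)}\,t.$$
The last constant does not depend on the sequence $(s_j)$. We can therefore choose the $s_k$ recursively, independently of $J$ and $n$, so that the right-hand side is at most $4^{-k}t$ for all $j<k$. Proposition 1 with $\alpha=\beta=1$ now yields
$$P\big(n\Delta_n<J/(192b)\big)\le2^{-J/4}$$
for all large $n$. Since $J$ is arbitrary, the theorem follows. $\square$

## References

[1] E. Arias-Castro, B. Pateiro-López, A. Rodríguez-Casal, Minimax estimation of the volume of a set under the rolling ball condition, J. Amer. Statist. Assoc. 114 (2019) 1162–1173; arXiv:1605.01333.

[2] N. Baldin, The wrapping hull and a unified framework for volume estimation, arXiv:1703.01658, 2017.

[3] I. Bárány, C. Buchta, Random polytopes in a convex polytope, independence of shape, and concentration of vertices, Math. Ann. 297 (1993) 467–497.

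[4] I. Bárány, D.G. Larman, Convex bodies, economic cap coverings, random polytopes, Mathematika 35 (1988) 274–291.

[5] A. Cuevas, R. Fraiman, B. Pateiro-López, On statistical properties of sets fulfilling rolling-type conditions, Adv. Appl. Probab. 44 (2012) 311–329.

[6] L. Dümbgen, G. Walther, Rates of convergence for random approximations of convex sets, Adv. Appl. Probab. 28 (1996) 384–393.

[7] B. Efron, The convex hull of a random set of points, Biometrika 52 (1965) 331–343.

[8] F. Fodor, P. Kevei, V. Vígh, On random disc polygons in smooth convex discs, Adv. Appl. Probab. 46 (2014) 899–918.

[9] M. Longinetti, P. Manselli, A. Venturi, On the complements of union of open balls of fixed radius in the Euclidean space, Le Matematiche 78 (2023) 3–22.

[10] B. Pateiro-López, A. Rodríguez-Casal, Recovering the shape of a point cloud in the plane, TEST 22 (2013) 19–45.

[11] A. Rodríguez-Casal, Set estimation under convexity type assumptions, Ann. Inst. H. Poincaré Probab. Statist. 43 (2007) 763–774.
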